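# Lower Bounds on the Horizon Needed to Improve on Stationary Strategies in Zero-Sum Robust Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kardeş (2005) computes a stationary strategy for the defender in a discounted zero-sum stochastic game with uncertain data. We ask how far its guarantee can be improved when the costs are fixed, are never observed, and lie in a convex set that couples their entries. A defender who reacts to past attacks can then do better, but may need a long horizon $H=1/(1-\beta)$, where $\beta$ is the discount factor.

Let there be $M$ threat states, each with $m$ attacks and $n$ defenses, where $m$ and $n$ are large and polynomially related. We construct games in which the worst-case cost of every strategy exceeds that of a defender who knows the data by at least a constant times
$$(\ln mn)^{-8}\min\{1,\sqrt{Mmn/H}\}.$$
Among games whose initial state has bounded mean return time, this is optimal in all four parameters up to the logarithmic factor. For every $\delta>0$ we also construct games in which the stationary solution has constant cost and remains optimal, up to an exponentially small error, for all $H\le M(mn)^{1-\delta}$. Yet almost all of its cost can be avoided once $H\gg Mmn$.

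Some relation between $m$ and $n$ is necessary. In one-state games with $m,n\ge2$ the excess is $O(\ln\min\{m,n\}/\ln H)$. This order is attained when $m$ is unrestricted, $n$ is large and $n\le H\le\exp(n^{1/4})$.

## 1 Introduction

An agency that allocates protective resources often sees which attacks are attempted without being able to measure the losses they cause. Its cost estimates are also interdependent, since one assumption about a technology or a target affects many of them at once.

Robust stochastic games were introduced by Kardeş [11] for decisions under such uncertainty. Section 5 of that report gives a nonlinear program, $RNL_1$, whose solution is a stationary defense with a worst-case guarantee. With known data, stationarity costs nothing [17]. The same holds for a single decision maker whose uncertainty sets are convex and separate across states [10, 14, 20].

An adversary changes this. To profit from a particular cost scenario, he must favor the attacks that are damaging in that scenario. His record of attacks therefore tells the defender which scenarios to guard against, even if she never sees a cost.

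### 1.1 Research Problem and Objectives

We ask how patient the defender must be before this information is useful. A gradient method shows that a horizon proportional to the number of cost entries suffices, provided that the play returns regularly to its initial state.

This bound looks wasteful. The defender has no need to estimate the costs, since she only has to find one good mixed action in each state. Moreover, an attacker who wants to keep his advantage must be ahead against every defense at once, while his past attacks keep exposing good replies. Our objective is to show that the bound is nevertheless almost exact.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 constructs the hard games. Section 5 proves the matching guarantees and gives a numerical example. Section 6 concludes.

## 2 Literature Survey

### 2.1 Robust Games and Robust Dynamic Programming

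Aghassi and Bertsimas [3] study one-shot games whose payoff matrix ranges over a set. Kardeş [11] and Kardeş, Ordóñez and Hall [12] prove that discounted robust stochastic games have stationary equilibria. Iyengar [10], Nilim and El Ghaoui [14], and Wiesemann et al. [20] establish the optimality of stationary policies in the single-player case under rectangularity assumptions.

### 2.2 Incomplete Information and Approachability

That an informed player reveals information by using it is the theme of Aumann and Maschler [4]. Zamir [21] shows that his extra gain per stage over $T$ stages can be of order $T^{-1/2}$.

Neyman [13] finds the sharp order $\sqrt{(\log K)/T}$ in terms of the number $K$ of scenarios. His examples have $O(\log K)$ rows and $O(K)$ columns, and they keep a constant gain for about $\log K$ stages. In Section 4.4 of that paper he announces an upper bound of order $\sqrt{mn\log T/T}$ for $m\times n$ games.

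The uninformed player's strategies come from Blackwell's approachability theory [6], which can be implemented by online gradient methods [1, 22]. Shimkin and Shwartz [18] extend approachability to games with a recurrent state.

### 2.3 Playing without Observing Payoffs

Feldman, Kalai and Tennenholtz [9] show that a player who sees no payoffs in a symmetric zero-sum $n\times n$ game can hold her average loss to $O(n/\sqrt T)$. Ablin and Cohen [2] extend this setting to Markov games. They also state a lower bound of the same order for symmetric matrix games, with $n$ fixed and $T$ large. We do not use that bound, and we do not claim the order $n/\sqrt T$ for square games and long horizons as new.

### 2.4 Arguments with Many Time Scales

Peng [15] shows that $\varepsilon$-calibration over $m$ outcomes is possible in $m^{\tilde O(1/\varepsilon^2)}$ rounds. His lower bound forces the forecaster to name the current block of time, and our Lemma 3 uses the same idea. Traversals of random trees, as in our Theorem 3, appear in lower bounds for swap regret [7, 16]. The comparison of past and future averages at many scales, used in our Theorem 5, appears in Drucker [8] and in [15].

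### 2.5 Contributions

To our knowledge, earlier lower bounds do not show that the product $mn$ governs the problem when the two action sets have different sizes. Nor do they show that a constant loss can persist for nearly $mn$ stages. In the model of Section 3, with fixed and unobserved costs, we prove the following.

1. For large, polynomially related $m$ and $n$, the excess cost $\min\{1,\sqrt{Mmn/H}\}$ is unavoidable up to logarithmic factors, for every $M\ge1$ and $H\ge2$ (Theorem 1).
2. For such sizes, the solution of $RNL_1$ can be essentially optimal up to $H=M(mn)^{1-\delta}$, although its cost is almost entirely avoidable when $H\gg Mmn$ (Theorem 2).
3. In one-state games the excess is $O((1+\ln\min\{m,n\})/\ln H)$ (Theorem 5). This is sharp when $m$ is unrestricted, $n$ is large and $n\le H\le \exp(n^{1/4})$ (Theorem 3).

The main idea is to alternate two operations, one multiplying the attacker's actions and the other the defender's. Each loses a constant factor, but only $O(\log\log mn)$ of them are needed. Theorem 4, the upper bound that matches Theorem 1, combines known techniques [1, 18, 22] and is included for completeness.

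## 3 Methodology

### 3.1 Stochastic Games with Fixed Unknown Data

There are finitely many states, and play starts in state $0$. In state $s$ the attacker and the defender simultaneously choose $a\in A_s$ and $b\in B_s$ from finite sets. Put $Q=\sum_s|A_s||B_s|$.

The cost vector $C$ lies in a nonempty compact convex set $U\subseteq[-1,1]^Q$. Each transition law $P(\cdot\mid s,a,b)$ lies in its own nonempty compact convex set $\mathcal P_{sab}$. The data $(C,P)$ stay fixed during play. Players observe states and actions, but **not costs**.

For $0<\beta<1$ the defender's cost is
$$(1-\beta)\,E\sum_{t\ge0}\beta^tC(s_t,a_t,b_t).$$
We call $H=1/(1-\beta)$ the horizon. For a matrix $C$ we write $C(y,x)=y^{\mathsf T}Cx$, and we identify actions with unit vectors.

### 3.2 Three Guarantees

In this notation, $RNL_1$ minimizes $\sum_s\omega_s$ over numbers $\omega_s$ and mixed actions $x_s$, subject to
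$$\max_{C\in U}\sum_bx_s(b)C(s,a,b)+\beta\sum_bx_s(b)\max_{p\in\mathcal P_{sab}}\sum_kp(k)\omega_k\le\omega_s\qquad\text{for all }s,a. \tag{1}$$
We compare three numbers.

- The *stationary guarantee* $\omega$ is $(1-\beta)\omega_0$ at the optimum of $RNL_1$.
- The *adaptive guarantee* $W$ is the infimum, over all history-dependent defender strategies, of the supremum of the cost over $C$, $P$ and the attacker's strategies.
- The *informed guarantee* $v$ is the supremum over $(C,P)$ of the value of the game with known data $(C,P)$.

Clearly $v\le W$, and iterating (1) gives $W\le\omega$.

If the cost entries vary in independent intervals, as in the numerical example of [11], then $v=W=\omega$. Indeed, the largest costs and the maximizing transition laws in (1) then form a single worst scenario. Our subject is the coupled case, as in [3], where the worst costs depend on the mixed actions. This dependence is the feature stressed in Section 3.3 of [11].

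### 3.3 Formulation of Threat Games

**Definition.** An *$(M,m,n)$ threat game* has a quiet state $0$ and threat states $1,\dots,M$. In state $0$ each player has one action, the cost is zero, and the next state is a uniformly random threat state. Each threat state has $m$ attacks and $n$ defenses and leads back to $0$. The set $U$ is a product of polytopes, one for each threat state.

Thus the transitions of a threat game are known, and its uncertainty is convex and separate across states.

**Definition.** For an integer $\kappa\ge1$, the pair $(m,n)$ is *$\kappa$-balanced* if $m\le n^\kappa$, $n\le m^\kappa$ and $\min\{m,n\}\ge2^{\kappa^2+3\kappa+1}$.

## 4 Existence of Games in Which Adaptation Is Slow

We first define a campaign, which is a random cost matrix together with a sequence of attacks that stays ahead of every defense. We then give a $2\times2$ campaign and two ways of enlarging any campaign. Alternating them produces campaigns of nearly maximal length, which we finally place in the states of a threat game.

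**Definition.** An *$(m,n,T,\gamma)$-campaign* consists of the following objects on a finite probability space:

- a random $m\times n$ matrix $C$ with entries in $[-1,1]$;
- a filtration $(\mathcal F_t)$ and a stopping time $\tau$ with $1\le\tau\le T$ and $E\tau\ge T/2$;
- random rows $a_0,\dots,a_{\tau-1}$, where $a_t$ is $\mathcal F_{t+1}$-measurable.

They must satisfy two conditions.

**(C1)** Every mixed row $y$ has an *answer*, that is, a mixed column $x$ with $C(y,x)\le0$ for all possible values of $C$.

**(C2)** On $\{\tau>t\}$ we have $E[C(a_t,b)\mid\mathcal F_t]\ge\gamma$ for every column $b$.

The campaign is *full* if $\tau=T$ always. We may decrease $\gamma$, and we may increase $m$ or $n$ by duplicating actions.

The starting point is the classical random-walk example (compare [21]).

**Lemma 1.** *For every integer $L\ge1$ there is a $(2,2,L,1/(4\sqrt L))$-campaign. It is full if $L=1$.*

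*Proof.* Index rows and columns by $\pm1$, and let
$$C_u(a,b)=a(u-b)/2,\qquad |u|\le1. \tag{2}$$
A mixed row is answered by the column $b$ that has the sign of its mean. This gives (C1).

Let $k=\lceil\sqrt{2L}\rceil$, so that $k\le2\sqrt L$. Let $a_0,a_1,\dots$ be independent fair signs, let $\mathcal F_t$ be generated by $a_0,\dots,a_{t-1}$, and put $S_t=a_0+\dots+a_{t-1}$. Stop when $|S_t|=k$ or $t=L$, and take $C=C_u$ with $u=S_\tau/k$.

On $\{\tau>t\}$ we have $E[u\mid\mathcal F_{t+1}]=(S_t+a_t)/k$. Hence $E[C(a_t,b)\mid\mathcal F_t]=1/(2k)$, which gives (C2). Finally, $\Pr(\tau<L)\le ES_\tau^2/k^2\le L/k^2\le1/2$, so $E\tau\ge L/2$. $\square$

Both enlargements use the following arrangement. Fix a campaign and an integer $k\ge1$, and put $r=\lceil k/4\rceil$. Draw a uniformly random list $c_1,\dots,c_r$ of distinct *labels* from $[k]=\{1,\dots,k\}$. Independently, draw $r$ independent copies of the campaign.

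If $j=c_i$, let $\rho(j)=i$ and let $C^j$ be the matrix of copy $i$. If $j$ is not listed, let $\rho(j)=0$ and $C^j=0$.

Run the copies one after another. The information available before a step of copy $i$ consists of $c_1,\dots,c_i$, the outcomes of the earlier copies, the current $\sigma$-field of copy $i$, and any auxiliary coins already tossed. The total length is a stopping time, is at most $rT$, and has mean at least $rT/2$. Fullness is preserved.

During copy $i$, call $c_i$ the *current* label, call $c_1,\dots,c_{i-1}$ *past*, and call all other labels *fresh*. The conditional probability that a given fresh label is listed later is
$$\frac{r-i}{k-i}\le\frac{r-1}{k-1}\le\frac14. \tag{3}$$

**Lemma 2 (Multiplying the attacks).** *An $(m,n,T,\gamma)$-campaign with $0<\gamma\le1/2$ yields a $(km,\ n+k,\ \lceil k/4\rceil T,\ \gamma/6)$-campaign.*

*Proof.* The new rows are the pairs $(c,a)$ of a label and an old row. The new columns are the old columns $b$ and the labels $j$. Define
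$$D((c,a),b)=\tfrac12C^c(a,b)-\tfrac\gamma3,\qquad
D((c,a),j)=\begin{cases}\gamma/6,&j=c,\\ 1/2,&\rho(j)<\rho(c),\\ -1,&\text{otherwise.}\end{cases}$$
When copy $i$ calls for row $a$, the attacker plays $(c_i,a)$.

We check (C2). An old column has conditional expected cost at least $\gamma/2-\gamma/3=\gamma/6$. The current label costs $\gamma/6$, and a past label costs $1/2$. By (3), a fresh label has conditional expected cost at least $-\frac14+\frac34\cdot\frac12=\frac18\ge\gamma/6$.

For (C1), let $y$ be a mixed row and let $\bar y$ be its marginal on labels. Let $c^*$ be a heaviest label, and write its mass as $1-\mu$.

Suppose that $\mu\le2\gamma/3$. Use the old answer to the conditional law of $a$ given $c^*$. Rows with label $c^*$ contribute at most zero to the term $\frac12C^c$. The cost is therefore at most $\mu/2-\gamma/3\le0$.

Suppose that $\mu>2\gamma/3$. Play a label drawn from $\bar y$. The labels of the two players are then independent with the same law, and they differ with probability at least $\mu$. For $c\ne j$, the costs of the label pairs $(c,j)$ and $(j,c)$ sum to at most $-1/2$. The cost is therefore at most $\gamma/6-\mu/4<0$.

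In both cases the answer depends only on $y$. $\square$

**Lemma 3 (Multiplying the defenses).** *An $(m,n,T,\gamma)$-campaign with $0<\gamma\le1/2$ yields an $(m+k,\ kn,\ \lceil k/4\rceil T,\ \gamma/3)$-campaign.*

*Proof.* The new rows are the old rows $a$ and the labels $c$. The new columns are the pairs $(j,b)$ of a label and an old column. Define
$$D(a,(j,b))=C^j(a,b),\qquad D(c,(j,b))=\operatorname{sgn}(\rho(c)-\rho(j)).$$
At each step of copy $i$ the attacker tosses an independent coin. With probability $2/3$ he plays $c_i$, and otherwise he plays the row called for by the copy. The copy advances in either case.

We check (C2) for a column $(j,b)$. If $j$ is current, the conditional expected cost is at least $\gamma/3$. If $j$ is past, it is at least $\frac23-\frac13$. If $j$ is fresh, the cost is at least $-1$ when $j$ is listed later, and it has mean $2/3$ when $j$ is never listed. By (3), its conditional expectation is at least $-\frac14+\frac34\cdot\frac23=\frac14$.

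For (C1), split $y$ into its part on old rows and its part on labels. Normalize each part, replacing a part of mass zero by an arbitrary law. Draw $b$ from the old answer to the first part, and independently draw $j$ from the second part. The old rows contribute at most zero for every $j$. The label rows contribute zero by antisymmetry. $\square$

Each lemma multiplies the length and one dimension by about $k$, while it only adds $k$ to the other dimension. We can therefore take $k$ as large as that other dimension.

**Lemma 4.** *Let $(m,n)$ be $\kappa$-balanced, put $\ell=\lfloor\log_2\min\{m,n\}\rfloor-1-\kappa$, and let $h$ be an integer with $0\le h\le\log_2\ell$. There is an integer*
$$R\ge mn\cdot2^{-2\ell/2^h-6h-3\kappa-4} \tag{4}$$
*such that, for every integer $L\ge1$, there is an $(m-1,n-1,RL,\gamma)$-campaign with*
$$\gamma=\frac{18^{-h}\,6^{-\kappa}}{4\sqrt L}. \tag{5}$$
*It is full if $L=1$.*

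*Proof.* Say that a campaign has *type* $(p,q)$ if it has $2^p$ rows and $2^q$ columns. Take $k=2^e$ for an integer $e\ge0$, and duplicate actions as needed. Lemmas 2 and 3 then give the moves
$$(p,q)\to(p+e,\,q+1)\quad\text{if }e\le q,\qquad\qquad(p,q)\to(p+1,\,q+e)\quad\text{if }e\le p.$$
Each move multiplies $T$ by an integer that is at least $2^{e-2}$. It therefore increases the *deficit* $p+q-\log_2(T/L)$ by at most $3$.

Start from Lemma 1, padded to type $(p,p)$ with $p=\lfloor\ell/2^h\rfloor\ge1$. The deficit is at most $2\ell/2^h$.

From type $(p,p)$ we can reach type $(p',p')$ for either $p'\in\{2p,2p+1\}$. To do so, apply the first move and then the second, both with $e=p'-p-1$. This divides $\gamma$ by $18$. After $h$ such doublings we reach type $(\ell,\ell)$.

The target type is $(p^*,q^*)=(\lfloor\log_2m\rfloor-1,\lfloor\log_2n\rfloor-1)$. Suppose that $m\ge n$. Then $q^*=\ell+\kappa$, and balance gives $\ell\ge\kappa^2+2\kappa$. Hence
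$$\ell\le p^*\le\kappa(q^*+2)=\kappa\ell+\kappa^2+2\kappa\le(\kappa+1)\ell.$$
Write $p^*-\ell$ as a sum of $\kappa$ integers in $[0,\ell]$, and apply the first move once with each of them. This reaches the target type and divides $\gamma$ by $6^\kappa$. If $n>m$, use the second move in the same way.

We have made $2h+\kappa$ moves, none of which depends on $L$. Since $2^{p^*+q^*}\ge mn/16$, the bound on the deficit gives (4). Finally, $2^{p^*}\le m-1$ and $2^{q^*}\le n-1$. $\square$

**Lemma 5.** *An $(m-1,n-1,T,\gamma)$-campaign with $\gamma>0$ yields, for every $M\ge1$, an $(M,m,n)$ threat game such that for all $\beta$,*
$$v=0,\qquad\omega=\frac{\beta\gamma}{1+\beta},\qquad W\ge\frac{E\tau}{T}\Big(1-e^{-T/(1+H/M)}\Big)\,\omega. \tag{6}$$

*Proof.* Add a zero row, *no attack*, to each possible matrix of the campaign. Then add a column, *insurance*, all of whose entries equal $\gamma$. In each threat state, let the uncertainty set be the convex hull of the resulting matrices.

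Every matrix in this hull has value at most zero by (C1), and at least zero because of the no-attack row. The transitions do not depend on the actions, so $v=0$.

Condition (C2) at $t=0$ gives $\max_{a,C}C(a,x)\ge\gamma$ for every mixed column $x$, and insurance attains equality. At the optimum of (1) we therefore have $\omega_0=\beta(\gamma+\beta\omega_0)$. This gives the formula for $\omega$.

To bound $W$, fix a defender strategy. Draw an independent campaign for each threat state, and let its matrix determine the costs there. Number the visits to each state from $0$. At visit $t$ the attacker plays that state's row $a_t$ if $t<\tau$, and no attack otherwise. Each outcome of the draw is a fixed element of $U$ together with an attacker strategy. The worst-case cost is thus at least the average cost.

Condition on the sequence of states, on the campaigns of the other states, and on the defender's private randomness. All of these are independent of the given state's campaign. The defender's action at visit $t$ is then $\mathcal F_t$-measurable. By (C2), the expected cost of that visit is at least $\gamma\Pr(\tau>t)$.

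Visit $t$ occurs at stage $2(G_0+\dots+G_t)-1$, where the $G_i$ are independent geometric variables on $\{1,2,\dots\}$ with mean $M$. Put
$$\theta=E\beta^{2G_0}=\frac{\beta^2}{M(1-\beta^2)+\beta^2}.$$
Summing over states and visits gives
$$W\ge(1-\beta)M\gamma\sum_{t\ge0}\frac{\theta^{t+1}}\beta\Pr(\tau>t)=\omega\,E(1-\theta^\tau).$$
By concavity, $1-\theta^\tau\ge(\tau/T)(1-\theta^T)$. Also $1/(1-\theta)\le1+H/M$, so $\theta^T\le e^{-T/(1+H/M)}$. $\square$

**Theorem 1 (Lower Bound at Every Horizon).** *For every integer $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For all $\kappa$-balanced $(m,n)$, all $M\ge1$ and all $\beta\in[1/2,1)$, some $(M,m,n)$ threat game satisfies*
$$W-v\ \ge\ \frac{c_\kappa}{(\ln mn)^8}\,\min\Big\{1,\sqrt{Mmn/H}\Big\}.$$

*Proof.* Apply Lemma 4 with $h=\lfloor\log_2\ell\rfloor$. Then $18^h\le\ell^5$ and $R\ge mn/(2^{3\kappa+8}\ell^6)$. Choose
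$$L=\lceil(1+H/M)/R\rceil\le3\max\{1,H/(MR)\}.$$
Since $RL\ge1+H/M$ and $\beta/(1+\beta)\ge1/3$, Lemma 5 gives $v=0$ and
$$W\ge\frac{1-e^{-1}}6\,\gamma\ge\frac{6^{-\kappa}}{40\sqrt3\,\ell^5}\min\Big\{1,\sqrt{MR/H}\Big\}.$$
Substitute the bound on $R$ and use $\ell\le\ln mn$. $\square$

The same campaigns apply to the repeated games of [4, 13]. Add the no-attack row and take the law of $C$ as the prior. Every average matrix has value zero, so the limit value is zero. Over $T$ stages, with $L=\lceil T/R\rceil$, the informed player earns at least $\gamma E\min\{\tau,T\}/T\ge\gamma/2$ per stage. For balanced sizes, the bound announced in [13] is therefore sharp up to logarithmic factors.

**Theorem 2 (Threshold for Improving on the Stationary Solution).** *For every integer $\kappa\ge1$ and every $\delta\in(0,1)$ there are $\gamma>0$ and $n_0$ with the following property. For all $\kappa$-balanced $(m,n)$ with $m,n\ge n_0$ and all $M\ge1$, there is an $(M,m,n)$ threat game, not depending on $\beta$, such that:*

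*(a) $\omega=\beta\gamma/(1+\beta)$ for every $\beta$;*

*(b) $W\ge\big(1-e^{-(mn)^{\delta/3}}\big)\,\omega$ whenever $H\le M(mn)^{1-\delta}$;*

*(c) $W\le2\sqrt{(Mmn+1)/H}$ for every $\beta$.*

*Proof.* Apply Lemma 4 with $L=1$ and $h=\lceil\log_2(2/\delta)\rceil$, which is allowed when $n_0$ is large. The campaign is full, and by (5) its $\gamma$ depends only on $\kappa$ and $\delta$. Since $2\ell\le\log_2mn$, inequality (4) gives
$$R\ge2^{-6h-3\kappa-4}(mn)^{1-\delta/2}.$$
If $H\le M(mn)^{1-\delta}$ and $n_0$ is large, then $R/(1+H/M)\ge(mn)^{\delta/3}$. Lemma 5 now gives (a) and (b). Part (c) is Theorem 4 below, with $v=0$, $D=2$ and $Q=Mmn+1$. $\square$

When the attacker has far more actions than the defender, repeated use of Lemma 2 loses a factor that is exponential in the number of repetitions. A direct construction keeps the loss in $\gamma$ linear.

**Theorem 3 (Unrestricted Attacker).** *Let $n$ be sufficiently large and let $n\le H\le\exp(n^{1/4})$. Some one-state game with $n$ defenses and finitely many attacks satisfies*
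$$W-v\ge\frac{\ln n}{32\ln H}.$$

*Proof.* Put $h=\lceil3\ln H/\ln n\rceil$, so that $h\le4\ln H/\ln n\le n^{1/4}$. Let $k=\lfloor n/h\rfloor$ and $r=\lfloor k/(8h)\rfloor$. For large $n$ we have $r\ge n^{1/3}$, and hence $r^h\ge H$.

The rows are the words $c\in[k]^h$. The columns are the pairs $(i,j)\in[h]\times[k]$, duplicated if necessary to make $n$ columns.

Take an ordered $r$-ary tree of depth $h$. Independently at each inner node, label the children by a uniformly random list of $r$ distinct elements of $[k]$. Each node then spells a word. The attacker plays the words of the leaves from left to right, and $\mathcal F_t$ is generated by the words already played.

A row that is never played has all entries equal to $-1$. For a played row $c$, put $C(c,(i,j))=-1$ in the following two cases:

- the word $c_1\cdots c_{i-1}j$ is a later sibling of $c_1\cdots c_i$;
- $(i,j)=(h,c_h)$.

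All other entries equal $1/(2h)$.

To answer $y$, draw $c'$ from $y$, draw $i$ uniformly, and play $(i,c'_i)$. For any two rows $c,c'$, consider the $2h$ entries $C(c,(i,c'_i))$ and $C(c',(i,c_i))$. At least one of them is $-1$. This is immediate if $c=c'$ or if one of the rows is never played. Otherwise it happens at the first position where the words differ. The sum of the $2h$ entries is thus negative, and averaging over independent $c,c'$ with law $y$ proves (C1).

Fix a stage $t$ and a column $(i,j)$. The entry $C(a_t,(i,j))$ can be $-1$ only if $j$ lies in the undisclosed part of the list at the current leaf's ancestor of depth $i-1$. This has conditional probability at most $r/k\le1/(8h)$. The conditional expected cost is therefore at least
$$\frac1{2h}-\frac1{8h}\Big(1+\frac1{2h}\Big)\ge\frac1{4h}.$$

We have a full campaign of length $r^h$. Add a no-attack row and take the convex hull. As in Lemma 5, $v=0$, and
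$$W\ge\frac{1-\beta^{r^h}}{4h}\ge\frac{1-e^{-1}}{4h}\ge\frac{\ln n}{32\ln H}.\qquad\square$$

## 5 Calculation of Matching Guarantees

We first give a strategy that matches Theorem 1.

**Theorem 4.** *In the model of Section 3.1, suppose that the expected number of stages until the next visit to state $0$ is at most $D$, from every state, under all strategies and all admissible $P$. Then*
$$W-v\le\sqrt{2DQ/H}.$$

*Proof.* For $C\in U$, let $V^C$ be the unique solution of
$$V_s=\operatorname{val}_{a,b}\Big[(1-\beta)C(s,a,b)+\beta\max_{p\in\mathcal P_{sab}}p\cdot V\Big].$$
It exists because the right side is a contraction in $V$. Let $x^C$ consist of optimal defender actions in these matrix games. Fixing the maximizing laws turns the system into Shapley's equation [17] for admissible data. Hence $V^C_0\le v$.

Let $0=t_1<t_2<\cdots$ be the times of the visits to state $0$. Define the vectors
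$$z_i=(1-\beta)\sum_{t_i\le t<t_{i+1}}\beta^t\,\mathbf e_{(s_t,a_t,b_t)}\in\mathbb R^Q.$$
Let $\Pi$ be the Euclidean projection onto $U$. For a step size $\lambda>0$, put $C_1=\Pi(0)$ and $C_{i+1}=\Pi(C_i+\lambda z_i)$. The defender plays $x^{C_i}$ from time $t_i$ until time $t_{i+1}$.

The equation for $V^{C_i}$ and optional stopping give
$$E\langle C_i,z_i\rangle\le E\big[(\beta^{t_i}-\beta^{t_{i+1}})V_0^{C_i}\big]\le v\,E(\beta^{t_i}-\beta^{t_{i+1}}).$$
Thus $E\sum_i\langle C_i,z_i\rangle\le v$.

Let $C$ be the true cost vector. We have $\|C_1-C\|_2^2\le Q$ and $\|C_{i+1}-C\|_2\le\|C_i+\lambda z_i-C\|_2$. Expanding the squares and summing gives
$$\sum_i\langle C-C_i,z_i\rangle\le\frac Q{2\lambda}+\frac\lambda2\sum_i\|z_i\|_2^2. \tag{7}$$
Moreover,
$$\|z_i\|_2^2\le\|z_i\|_1^2\le2(1-\beta)^2\sum_{t_i\le t<t_{i+1}}\beta^{2t}(t_{i+1}-t).$$
The return-time assumption therefore gives $E\sum_i\|z_i\|_2^2\le2D/H$. The defender's cost is at most $v+Q/(2\lambda)+\lambda D/H$. Optimizing $\lambda$ finishes the proof. $\square$

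The guarantee that matches Theorem 3 uses a theorem of Bañuelos and Kwaśnicki [5] on the discrete Hilbert transform. Let $q\ge2$ and $1/p+1/q=1$. Their theorem states that the operator
$$(z_t)_{t\in\mathbb Z}\mapsto\Big(\sum_{t\ne s}\frac{z_t}{s-t}\Big)_{s\in\mathbb Z}$$
has norm $\pi\cot(\pi/(2q))$ on $\ell^p(\mathbb Z)$. In particular, its norm is at most $2q$.

**Theorem 5.** *In every one-state game with $m$ attacks and $n$ defenses,*
$$W-v\le\frac{44\,(2+\ln\min\{m,n\})}{\ln H}.$$

*Proof.* Subtract $v$ from all costs. The entries now lie in $[-2,2]$, and every $C\in U$ has value at most zero. Since $U$ is convex, the minimax theorem also gives, for every $y$, an answer $x$ with $C(y,x)\le0$ for all $C\in U$.

Restrict the defender to mixed actions $f(a_0,\dots,a_{t-1})$ that depend only on past attacks. Against such an $f$, no attacker strategy does better than the best fixed sequence. The set of all $f$ is convex and compact in the product topology, and the cost is affine and continuous in $f$. By Sion's minimax theorem [19], it suffices to bound the cost of a best reply to an arbitrary finitely supported law of $(C,a_0,a_1,\dots)$. That cost is $(1-\beta)\sum_s\beta^sg_s$, where
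$$g_s=E\min_bE[C(a_s,b)\mid a_0,\dots,a_{s-1}],\qquad|g_s|\le2.$$

Put $d=\min\{m,n\}$, $\alpha=\sqrt\beta$ and $q=2+\ln d$. Given probability vectors $\xi_0,\xi_1,\dots$ in $\mathbb R^d$, define the past and future sums
$$P_s=\sum_{0\le t<s}\frac{\alpha^t\xi_t}{s-t},\qquad F_s=\sum_{t>s}\frac{\alpha^t\xi_t}{t-s}.$$
Hölder's inequality, followed by the bound of [5] in each coordinate, gives
$$\sum_{s\ge0}\alpha^s\|P_s-F_s\|_1\le\Big(\frac d{1-\alpha}\Big)^{1/q}\,2q\,\Big(\frac1{1-\alpha}\Big)^{1/p}\le\frac{2eq}{1-\alpha}=:\Gamma. \tag{8}$$
The masses $\pi_s=\|P_s\|_1$ and $\varphi_s=\|F_s\|_1=\alpha^s\ln\frac1{1-\alpha}$ do not depend on the vectors $\xi_t$. We claim that
$$\sum_s\alpha^s\pi_sg_s\le2\Gamma. \tag{9}$$

Suppose that $d=n$. Let $\xi_t$ be an optimal defense for the matrix $E[C\mid a_0,\dots,a_{t-1}]$, which lies in $U$. For $t>s$, conditioning on $a_0,\dots,a_{t-1}$ gives $E\,C(a_s,\xi_t)\le0$. Hence $E\,C(a_s,F_s)\le0$. The vector $P_s$ is known before stage $s$, so $E\,C(a_s,P_s)\ge\pi_sg_s$. Thus $\pi_sg_s\le2E\|P_s-F_s\|_1$, and (8) gives (9).

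Suppose that $d=m$. Let $\xi_t$ be the unit vector of $a_t$. Let $x_t$ be an answer to $P_t/\pi_t$, with $x_0$ arbitrary. Then $C(P_t,x_t)\le0$, and $x_t$ is known before stage $t$. Hence
$$\sum_{s>t}\frac{\alpha^sg_s}{s-t}\le E\,C(F_t,x_t)\le2E\|P_t-F_t\|_1.$$
Multiplying by $\alpha^t$ and summing over $t$ gives (9) again.

By (8) we also have $\sum_s\alpha^s|\pi_s-\varphi_s|\le\Gamma$. Together with (9), this yields
$$\ln\frac1{1-\alpha}\,\sum_s\beta^sg_s=\sum_s\alpha^s\varphi_sg_s\le4\Gamma.$$
Since $1-\beta\le2(1-\alpha)$ and $1/(1-\alpha)\ge H$, the cost is at most $16eq/\ln H\le44q/\ln H$. $\square$

Theorem 5 shows that the balance assumption in Theorem 2 cannot be dropped. A threat game with $M=1$ is a one-state game played at every second stage, with discount factor $\beta^2$. If $m,n\ge2$ and $\ln\max\{m,n\}/\ln\min\{m,n\}\to\infty$, then $W-v\to0$ already at $H=(mn)^\delta$, for every $\delta>0$.

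### 5.1 A Small Numerical Example

Take one state, the segment of matrices (2), and $\beta=0.75$. A mixed defense with mean $x$ has worst-case cost $(1+|x|)/2$. Thus $\omega=0.5$, whereas $v=0$.

Let the defender instead start from $x_0=0$ and, after seeing $a_t$, move to the point of $[-1,1]$ nearest to $x_t+\lambda(1-\beta)\beta^ta_t/2$. The one-dimensional form of (7), with the best $\lambda$, gives
$$W\le\frac12\sqrt{\frac{1-\beta}{1+\beta}}<0.19.$$
In this small game, watching the attacker removes more than 60% of the stationary cost at horizon $4$. By Theorem 2, a saving of even 1% can require a horizon beyond $M(mn)^{1-\delta}$ in large games.

## 6 Conclusions

When costs are fixed, coupled and unobserved, the stationary guarantee of [11] can be improved by reacting to the attacker. In games with bounded return times, a patient defender approaches the guarantee she would have if she knew the data.

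The patience required can be almost as large as the entire cost table. For polynomially related action sets, the worst-case excess is $\min\{1,\sqrt{Mmn/H}\}$ up to logarithmic factors, and the solution of $RNL_1$ can remain essentially optimal up to horizon $M(mn)^{1-\delta}$. In one-state games with very unequal action sets, the smaller set limits the horizon needed for any fixed accuracy.

We do not know whether the logarithmic factor in Theorem 1 can be removed. We have also shown Theorem 5 to be sharp only when the attacker has the larger action set.
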